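\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}{Lemma}[section]

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\Ds}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}

\numberwithin{equation}{section}

\begin{document}
\title[A globally convergent BFN method]{A globally convergent back and forth nudging method for Lipschitz semilinear waves in convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the equation $u_{tt}-\Delta u+f(t,x,u)=0$ in a bounded convex domain, with $u$ measured near the whole boundary for a time at least twice the diameter. The derivative $f_u$ is assumed to be bounded and Lipschitz in $u$, but not small. We construct a weight, independent of the data, for which every critical point of the weighted output error is optimal up to a prescribed factor close to one. For exact data, the true initial state is the only critical point. With this weight as the gain profile and with small gains of infinite sum, a modified back and forth nudging method recovers the initial state from every initial guess, up to an error proportional to the noise. If the noise is small, the gains tend to zero, and the weight is dropped late enough, then the estimate converges to the unique global minimizer of the unweighted output error in dimension one and in smooth planar domains. In the other cases the minimal error is reached up to a term of higher order.
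\end{abstract}

\maketitle

\section{Introduction}

We study the recovery of the initial state of a nonlinear wave from noisy measurements made in a part of the domain during a finite time. The standard method, \emph{variational data assimilation}, minimizes the squared distance between the measured and simulated outputs as a function of the initial state, see \cite{LT} by Le Dimet and Talagrand. We call this function the \emph{output error}. For a nonlinear model the method has two drawbacks. The gradient is computed from an adjoint model along a stored trajectory, and the output error may have local minima far from the true state, as discussed in \cite{PVT} by Pires \emph{et al}.

The \emph{back and forth nudging} (BFN) method of Auroux and Blum \cite{AB05} avoids the first drawback, since it only runs the model itself, with a feedback term, in both directions of time. Aalto showed in \cite{Aalto} that for exactly observable linear systems with skew-adjoint generators and bounded output operators, BFN with suitably vanishing gains also minimizes the output error. We ask whether a method of this kind can find the global minimizer when the model is strongly nonlinear and no good initial guess is known. There are two obstacles, and Section~\ref{sec:ex} shows that both occur. The output error can have false minima, and the usual colocated feedback can fail for every choice of nonnegative gains.

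We remove both obstacles for the equation $u_{tt}-\Delta u+f(t,x,u)=0$ with Dirichlet boundary conditions in a bounded convex domain $\Omega\subset\R^n$. The solution is measured in an arbitrarily thin neighborhood of the boundary for a time at least $2\diam\Omega$. The derivative $f_u$ is bounded and Lipschitz in $u$, with arbitrarily large constants. The setting and the modified BFN method are described in Section~\ref{sec:setup}.

In Sections~\ref{sec:weight} and~\ref{sec:crit}, we construct a scalar weight $k(t,x)$ for the output error such that, for all data, the cost at every critical point exceeds the infimum by at most a prescribed factor close to one. For exact data the true state is the only critical point. The weight depends only on the geometry, the bound for $f_u$, and the prescribed factor. The equation is kept as an exact constraint, and no regularization is added.

In Section~\ref{sec:global}, we use $k$ as the gain profile. If the gains are small compared with a bound determined by the initial residual, and their sum is infinite, then the method recovers the initial state from every initial guess, up to a constant times the noise level. For constant gain the error decays exponentially to that level. In Section~\ref{sec:min}, we assume that the noise is small and let the gains tend to zero. The weight can then be dropped after finitely many iterations. If $n=1$, or if $n=2$ and the boundary is smooth, the estimate converges to the unique global minimizer of the unweighted output error $J$. For $n\ge3$ we prove only that the cost is asymptotically at most $\inf J+C(\inf J)^{n/(n-2)}$. The constants in all these results deteriorate quickly as the nonlinearity grows, and we make no claim about numerical efficiency.

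All functions are real valued, and $\Box=\partial_t^2-\Delta$. For functions of $(t,x)$, $\nabla$ is the spatial gradient. A norm without a subscript is an $L^2$-norm for functions and the state space norm for states. The constants $c,C>0$ may change from line to line.

\section{Problem setup and the modified nudging method} \label{sec:setup}

We take the time interval to be $[-T,T]$ and make the following assumptions throughout.
\begin{itemize}
\item[(A1)] The set $\Omega\subset\R^n$ is bounded, open and convex, $K\subset\Omega$ is compact and nonempty, $\omega=\Omega\setminus K$, and $T\ge\diam\Omega$. We write $Q=(-T,T)\times\Omega$, and define $Q_\omega$ and $Q_K$ likewise.
\item[(A2)] The function $f:Q\times\R\to\R$ is measurable and $f(\cdot,\cdot,0)\in L^2(Q)$. It is differentiable in $u$ with $|f_u|\le M$, and $f_u$ is Lipschitz in $u$, uniformly in $(t,x)$.
\end{itemize}
Writing $f(u)$ for $f(t,x,u(t,x))$, we denote by $u[\xi]$ the mild solution of
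\begin{equation} \label{eq:sys}
\begin{cases}
\Box u+f(u)=0 & \textrm{in } Q,\\
u=0 & \textrm{on } (-T,T)\times\partial\Omega,\\
(u,u_t)(-T)=\xi. &
\end{cases}
\end{equation}
The state space is $\Xs=L^2(\Omega)\times H^{-1}(\Omega)$, where $H_0^1(\Omega)$ has the norm $\norm{\nabla u}$. The generator $A=\left[\begin{smallmatrix}0&I\\ \Delta&0\end{smallmatrix}\right]$ is a unitary map from its domain $\Xs_1=H_0^1(\Omega)\times L^2(\Omega)$ onto $\Xs$. The task is to recover $\xi_*\in\Xs$ from
\[
y=u[\xi_*]+\nu \quad\textrm{on } Q_\omega,
\]
where $\nu\in L^2(Q_\omega)$ is unknown. The effect of an input noise can be included in $\nu$.

A \emph{potential} is a measurable function $V$ on $Q$ with $|V|\le M$. We denote by $\Ss(V)$ the space of solutions of $\Box w+Vw=0$ with Dirichlet boundary conditions and initial state in $\Xs$. The difference of two solutions of \eqref{eq:sys} lies in $\Ss(V)$ for a potential $V$, namely a difference quotient of $f$. Recall that $\Box w+Vw=h$ with $h\in L^1(-T,T;L^2(\Omega))$ is well posed in both $\Xs$ and $\Xs_1$, in both directions of time, with constants depending on $V$ only through its supremum norm.

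We say that $p$ has \emph{finite energy} if $(p,p_t)\in C([-T,T];\Xs_1)$ and $\Box p\in L^2(Q)$. Let $\Ps$ be the space of such $p$ with $(p,p_t)(T)=0$, and let $\Ps_0$ be the subspace where also $(p,p_t)(-T)=0$. For $p\in\Ps$ and $w\in\Ss(V)$, expansion in the Dirichlet eigenfunctions gives Green's formula
\begin{equation} \label{eq:green}
\int_Q (w\,\Box p-p\,\Box w)=-\ip{A(p,p_t)(-T),(w,w_t)(-T)}_{\Xs}.
\end{equation}

A \emph{weight} is a measurable function $k:Q\to[0,1]$ vanishing on $Q_K$. We write $\ip{v,w}_k=\int_Q kvw$ for the inner product of $L^2(k\,dx\,dt)$, and define the output error
\[
J_k(\xi)=\tfrac12E_k(\xi)^2,\qquad E_k(\xi)=\norm{u[\xi]-y}_k.
\]
The unweighted case is $k=\one_{Q_\omega}$. A weight is \emph{observable} if there is $c>0$ such that
\begin{equation} \label{eq:obs}
\norm{w}_k\ge c\norm{(w,w_t)(-T)}_{\Xs}\quad\textrm{for all potentials } V \textrm{ and } w\in\Ss(V).
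\end{equation}

The method starts from any $\xi_1\in\Xs$ and uses a weight $k$ and gains $\kappa_j>0$. For $j=1,2,\dots$, the \emph{forward observer} is
\begin{equation} \label{eq:fwd}
\begin{cases}
\Box u_j^++f(u_j^+)=\kappa_jk\,(y-u_j^+),\\
(u_j^+,\partial_tu_j^+)(-T)=\xi_j,
\end{cases}
\end{equation}
and the \emph{backward observer}, solved from $T$ down to $-T$, is
\begin{equation} \label{eq:bwd}
\begin{cases}
\Box u_j^-+f(u_j^-)=-\kappa_jk\,(y-u_j^-),\\
(u_j^-,\partial_tu_j^-)(T)=(u_j^+,\partial_tu_j^+)(T).
\end{cases}
\end{equation}
Both have Dirichlet boundary conditions. The next estimate is
\begin{equation} \label{eq:upd}
\xi_{j+1}=\xi_j+A\big((u_j^-,\partial_tu_j^-)(-T)-\xi_j\big),
\end{equation}
which is well defined because $u_j^--u_j^+\in\Ps$. Apart from the gain profile, there are two changes to the colocated BFN method. The displacement residual acts as a force, and the change of the state over one round trip is multiplied by $A$. The method needs no derivative of $f$ and no stored trajectory.

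For linear infinite-dimensional systems with exact data, the convergence of BFN was proved by Ramdani \emph{et al.} in \cite{RTW}, and the link to the output error is due to Aalto \cite{Aalto}. Semilinear waves were treated by Fridman in \cite{Fridman} in one dimension and by Fridman and Terushkin in \cite{FT} on a cube. They use boundary measurements, and their matrix inequalities require a small Lipschitz constant. In the planar example of \cite{FT}, the guaranteed observation time grows from $3.28$ to $38$ as that constant grows from $0$ to $0.3$, whereas the time in (A1) does not depend on $M$. Limitations of BFN with sparse observations are discussed by Farhat \emph{et al.} in \cite{FTV}. The idea that a slightly perturbed time reversal of a Hamiltonian system yields a gradient appears in \cite{LM} by L\'opez-Pastor and Marquardt, and Lemma~\ref{lma:sweep} is a version of it.

Globally convergent methods of a different type have been derived from Carleman estimates. The convexification method of Klibanov, see \cite{BKK} by Bakushinskii \emph{et al.}, minimizes a weighted residual of the equation over space-time functions. The iterations of Baudouin \emph{et al.} in \cite{BBE} and of Nguyen and Klibanov in \cite{NK} solve such a space-time problem at every step. The latter recovers the initial displacement of a nonlinear wave from lateral Cauchy data, and it allows derivatives of $u$ in the nonlinearity. These methods relax the equation, so they give no information on the critical points of the output error. Observability in the presence of bounded potentials is well known, see \cite{DZZ} by Duyckaerts \emph{et al.}, but it does not exclude false minima. Our weight is built from powers of $|x|^2-t^2$, which were used for unique continuation by Alexakis and Shao in \cite{AS}. The multiplier identity in Lemma~\ref{lma:neg} is of their type. We need estimates for both positive and negative powers, an idea taken from the limiting Carleman weights of Kenig \emph{et al.} in \cite{KSU}. To our knowledge, neither the absence of false critical points nor the global convergence of a BFN method was known for \eqref{eq:sys} with large $M$.

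\section{Results}

We begin with three weighted estimates. Until the end of Section~\ref{sec:weight} we rescale space and time so that $\diam\Omega=1\le T$, which only changes the constants, and we assume $0\in\Omega$. Denote
\[
r=|x|,\qquad \rho=(r^2-t^2)_+^{1/2},\qquad \Ds=\{(t,x)\in\R^{1+n}:|t|<r\},
\]
and $X=t\partial_t+x\cdot\nabla+\frac{n-1}2$. The first lemma is a form of the finite speed of propagation.

\begin{lma} \label{lma:energy}
Let $p\in\Ps_0$, let $V$ be a potential, and put $h=\Box p+Vp$. Let $\ell$ be a $1$-Lipschitz function on $\Omega$, and let $\Gamma\ge0$ be nondecreasing and locally Lipschitz. Denote $W=\Gamma(|t|-\ell)$, $W'=\Gamma'(|t|-\ell)$, and $Lp=\sgn(t)p_t+\nabla\ell\cdot\nabla p$. Then, with $C$ depending only on $M$ and $T$,
\[
\int_Q W\big(p^2+p_t^2+|\nabla p|^2\big)+\int_QW'\big(p^2+(Lp)^2\big)\le C\int_QWh^2.
\]
\end{lma}
\begin{proof}
Let $I(t)=\int_\Omega W(p^2+p_t^2+|\nabla p|^2)\,dx$. For $t>0$,
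\begin{align*}
I'&=\int_\Omega W'\big(p^2+p_t^2+|\nabla p|^2+2p_t\nabla\ell\cdot\nabla p\big)+2\int_\Omega Wp_t(p+\Box p)\\
&\ge\int_\Omega W'\big(p^2+(Lp)^2\big)-(M+2)I-\int_\Omega Wh^2.
\end{align*}
The identity holds for the truncated eigenfunction expansions of $p$, and its integrated form passes to the limit. Since $I(T)=0$, Gr\"onwall's inequality gives the estimate on $(0,T)$. The interval $(-T,0)$ is symmetric.
\end{proof}

The second lemma concerns negative powers of $\rho$. It involves no observation term, because the boundary contribution has a favorable sign.

\begin{lma} \label{lma:neg}
Let $b>0$ and let $p$ have finite energy. Assume that $\rho^{-b-1}p$, $\rho^{-b-1}Xp$ and $\rho^{1-b}\Box p$ belong to $L^2(Q\cap\Ds)$. Then $v=\rho^{-b}p$ satisfies, in the norm of that space,
\[
\norm{r\rho^{-1}v}\le\norm{\rho^{-1}Xv}\le\frac1{2b}\norm{\rho^{1-b}\Box p}.
\]
\end{lma}
\begin{proof}
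Let $\chi$ be smooth, zero on $[0,1]$, and one on $[2,\infty)$. The commutator $[\Box,\chi(\rho/\varepsilon)]p$ is supported in $\{\varepsilon\le\rho\le2\varepsilon\}$ and bounded by $C\rho^{-2}(|Xp|+|p|)$. By dominated convergence, we may therefore assume that $p=0$ where $\rho\le\varepsilon$. Then $v\in H_0^1(Q)$ has compact support in time, and a direct computation gives
\begin{equation} \label{eq:conj}
-\rho^{-b}\Box p=-\Box v+2b\rho^{-2}Xv+b^2\rho^{-2}v.
\end{equation}
The space-time divergences of the fields $\rho^{-2}(t,x)$ and $r^2\rho^{-2}(t,x)$ are $(n-1)\rho^{-2}$ and $(n+1)r^2\rho^{-2}$. Hence
\[
\int\rho^{-2}vXv=0,\qquad \int r^2\rho^{-2}vXv=-\norm{r\rho^{-1}v}^2.
\]
As $r\le1$, the second identity gives the first claimed inequality. The other one follows by multiplying \eqref{eq:conj} by $Xv$, once we know that
\begin{equation} \label{eq:sign}
-\int\Box v\,Xv\ge0.
\end{equation}

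To prove \eqref{eq:sign}, we may mollify in time, so that $v_{tt}$ and $\Delta v$ are in $L^2$. Fix $t$ and extend $v$ by zero. Since $\Omega$ is star-shaped about the origin, $v_\delta(x)=v((1+\delta)x)$ lies in $H_0^1(\Omega)$ for $\delta>0$, and
\[
-\int_\Omega\Delta v\,(v_\delta-v)\le\tfrac12\big(\norm{\nabla v_\delta}^2-\norm{\nabla v}^2\big)=\tfrac12\big((1+\delta)^{2-n}-1\big)\norm{\nabla v}^2.
\]
Dividing by $\delta$ and letting $\delta\to0$ yields $\int\Delta v\,(x\cdot\nabla v)\ge\frac{n-2}2\int|\nabla v|^2$. Integration by parts over $Q$ gives
\[
\int\Delta v\,\big(tv_t+\tfrac{n-1}2v\big)=-\tfrac{n-2}2\int|\nabla v|^2,\qquad\int v_{tt}\,Xv=0,
\]
and \eqref{eq:sign} follows.
\end{proof}

The third lemma concerns positive powers. It allows a source in divergence form, which is needed because only the $L^2$-norm of the output is available.

\begin{lma} \label{lma:pos}
Let $b\ge1$. Assume that $w,g\in L^2(\Ds)$ and $G\in L^2(\Ds)^n$ vanish for $r>1$, and that $\Box w=\nabla\cdot G+g$ in $\Ds$ in the sense of distributions. Then, with $C$ depending only on $n$,
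\[
\norm{\rho^{b+1}w}\le C\big(\norm{\rho^bG}+b^{-1}\norm{\rho^{b+2}g}\big).
\]
\end{lma}
\begin{proof}
We use the coordinates $(\sigma,\alpha,\theta)\in\R^2\times S^{n-1}$ given by $t=e^\sigma\sinh\alpha$, $r=e^\sigma\cosh\alpha$, and $x=r\theta$. Then $\rho=e^\sigma$, $r_\sigma=t_\alpha=r$, and $r_\alpha=t_\sigma=t$. Put $s=b+1$ and $\hat\varphi=\rho^sr^{(n-1)/2}\varphi$, so that the norm of $\hat\varphi$ in $L^2(d\sigma\,d\alpha\,d\theta)$ equals $\norm{\rho^b\varphi}_{L^2(\Ds)}$. We have
\[
-\rho^2\,\widehat{\Box w}=\Big((\partial_\sigma-s)^2-\partial_\alpha^2-\frac{-\Delta_\theta+(n-1)(n-3)/4}{\cosh^2\alpha}\Big)\hat w,
\]
where $\Delta_\theta=0$ if $n=1$. Expand $\hat w$ in orthonormal spherical harmonics. On each coefficient, the operator above acts as
\[
P=S-2s\partial_\sigma,\qquad S=\partial_\sigma^2-\partial_\alpha^2+s^2-\mu\cosh^{-2}\alpha,
\]
for some $\mu\ge-1/4$. Let $m^2=s^2+\mu+1$. This number dominates $s^2$, $|\mu|$, and the corresponding eigenvalue of $-\Delta_\theta$. In the next two steps, the norms are those of $L^2(\R^2,d\sigma\,d\alpha)$ and the constants are absolute.

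We first show that
\begin{equation} \label{eq:mode}
m\norm{\rho v}+\norm{v_\sigma}\le C\norm{Pv}
\end{equation}
for $v\in C_c^\infty(\R^2)$ supported in $\{r\le4\}$. Since $Sv$ is orthogonal to $v_\sigma$, we have $\norm{Pv}^2=\norm{Sv}^2+4s^2\norm{v_\sigma}^2$. Also $\norm{rv}^2=-\int r^2vv_\sigma$, so $\norm{rv}\le4\norm{v_\sigma}$. Thus
\begin{equation} \label{eq:basic}
\norm{Sv}+s\norm{v_\sigma}+s\norm{rv}\le C\norm{Pv}.
\end{equation}
Integration by parts gives
\begin{align*}
\int Sv\,\big(rt\,v_\alpha-\tfrac12t^2v\big)={}&\tfrac12\norm{rv_\alpha}^2+\tfrac{\mu+1}2\norm{\rho v}^2-2\int rt\,v_\sigma v_\alpha\\
&+\int\big(\tfrac12r^2+t^2\big)\big(v_\sigma^2-s^2v^2\big).
\end{align*}
Using $|t|\le r\le4$ and \eqref{eq:basic}, we obtain
\[
\norm{rv_\alpha}^2+(\mu+1)\norm{\rho v}^2\le C\norm{Pv}\big(\norm{rv_\alpha}+\norm{Pv}\big).
\]
Together with \eqref{eq:basic} and $\rho\le r$, this proves \eqref{eq:mode}. The only variable coefficient of $P$ is bounded and of order zero, and $\log r$ is Lipschitz in $(\sigma,\alpha)$. By mollification and truncation, \eqref{eq:mode} therefore holds whenever $v,Pv\in L^2(\R^2)$ and $v=0$ for $r>3$.

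Next we lower the regularity. Let $H=m^2-\partial_\sigma^2-\partial_\alpha^2$. We claim that if $v\in L^2(\R^2)$ vanishes for $r>1$ and $F=Pv\in H^{-1}(\R^2)$, then
\begin{equation} \label{eq:shift}
\norm{\rho v}\le C\norm{F}_*,\qquad\textrm{where }\norm{F}_*=\norm{H^{-1/2}F}.
\end{equation}
Take a smooth $\chi(r)$ equal to one for $r\le2$ and zero for $r\ge3$. Its derivatives in $(\sigma,\alpha)$ are bounded and $\chi F=F$. So $a=\chi H^{-1}F$ satisfies
\[
m\norm{a}+\norm{a_\sigma}+\norm{Ha-F}\le C\norm{F}_*.
\]
The operator $\Lambda=m-\partial_\sigma$ commutes with $P$, and $\norm{\Lambda^{-1}}\le1/m$ and $\norm{\Lambda^{-1}\partial_\sigma}\le1$. The function
\[
\tilde v(\sigma,\alpha)=\Lambda^{-1}(v-a)(\sigma,\alpha)=\int_0^\infty e^{-m\tau}(v-a)(\sigma+\tau,\alpha)\,d\tau
\]
vanishes for $r>3$, and
\[
P\tilde v=\Lambda^{-1}(F-Ha)-\Lambda^{-1}\big(2\partial_\sigma^2-2s\partial_\sigma+s^2-m^2-\mu\cosh^{-2}\alpha\big)a.
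\]
Hence $\norm{P\tilde v}\le C\norm{F}_*$. Since $v=a+m\tilde v-\tilde v_\sigma$, applying \eqref{eq:mode} to $\tilde v$ gives \eqref{eq:shift}.

Finally, we apply \eqref{eq:shift} to each coefficient of $\hat w$. Then $F$ is the corresponding coefficient of $-\rho^2(\widehat{\nabla\cdot G}+\hat g)$. Split $G$ into its radial part $G_1\theta$ and its tangential part $G_2$. From $\rho^2\partial_r=r\partial_\sigma-t\partial_\alpha$ we get
\[
\rho^2\,\widehat{\nabla\cdot G}=\partial_\sigma(r\hat G_1)-\partial_\alpha(t\hat G_1)+\Big(\frac{(n-1)\rho^2}{2r}-sr\Big)\hat G_1+\frac{\rho^2}r\dv_\theta\hat G_2.
\]
On the support of $G$, the factors $r$, $|t|$ and $\rho^2/r$ are at most one. The gradients of the spherical harmonics are orthogonal, with norms at most $m$, so Bessel's inequality applies to the last term. Summing over the harmonics,
\[
\sum\norm{F}_*^2\le C\big(\norm{\rho^bG}_{L^2(\Ds)}^2+s^{-2}\norm{\rho^{b+2}g}_{L^2(\Ds)}^2\big),
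\]
and the lemma follows.
\end{proof}

\subsection{Construction of the weight} \label{sec:weight}

The last two lemmas suggest the weight $\rho^{2b}$. This weight vanishes along all light rays through the vertex of the cone, so it has to be modified to become observable. We place the vertex in $\omega$ and use a second cone for the modification.

Take a point of $K$ where the coordinate $x_1$ is maximal, and move the origin slightly beyond it in the direction $e_1$. In this way we can arrange that, for some $\gamma\in(0,1)$,
\[
0\in\Omega,\qquad\gamma e_1\in\Omega,\qquad K\subset\{x_1<-\gamma\}.
\]
Denote $r_1=|x-\gamma e_1|$ and $\rho_1=(r_1^2-t^2)_+^{1/2}$, and also $\tilde r=\max\{r,\gamma/4\}$ and $\tilde\rho=(\tilde r^2-t^2)_+^{1/2}$. Let $\phi=\max\{\phi_1,\phi_2\}$, where
\[
\phi_1=\log\frac{\sqrt3\,\gamma}{\max\{\rho_1,\gamma^2/4\}},\qquad
\phi_2=2\Big(1-\frac{r_1-|t|}{\gamma^2}\Big)\log\frac7\gamma.
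\]
For parameters $b,N\ge1$, define
\begin{equation} \label{eq:k}
\lambda=\min\{\tilde\rho^{\,b},e^{-N\phi}\},\qquad k=\lambda^2\one_{Q_\omega}.
\end{equation}
We shall use three elementary properties, valid in $Q$:
\begin{align}
\lambda&=\rho^b &&\textrm{where } x_1<-\gamma, \label{eq:p1}\\
\phi_1&\le\phi_2 &&\textrm{where } \rho_1\le\gamma^2/2, \label{eq:p2}\\
e^{-\phi}&\le\sqrt3/2 &&\textrm{where } r\le\gamma/2. \label{eq:p3}
\end{align}
Indeed, if $x_1<-\gamma$ then $\tilde\rho=\rho\le1$. If moreover $\rho>0$, then $\rho_1^2=\rho^2+\gamma^2-2\gamma x_1\ge3\gamma^2$ and $r_1-|t|\ge\rho_1^2/2\ge\gamma^2$, so $\phi\le0$. In \eqref{eq:p2} we have $r_1-|t|\le\gamma^2/2$, so $\phi_2\ge\log(7/\gamma)\ge\phi_1$. In \eqref{eq:p3} we have $\rho_1\le3\gamma/2$.

\begin{lma} \label{lma:dual}
Let $b\ge\max\{1,4M/\gamma\}$, and let $N$ be large enough depending on $b,M,T,\gamma,n$. Assume that $p\in\Ps_0$ satisfies $\Box p+Vp=\lambda g$ with a potential $V$ and $g\in L^2(Q)$. Then $p=0$ almost everywhere on $\{\lambda=0\}$, and
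\[
\norm{\rho^{-b-1}p}_{L^2(Q_K)}+\norm{\lambda^{-1}p}_{L^2(Q)}\le\frac{C_0}b\norm{g},
\]
where the norms are taken over $\{\lambda>0\}$ and $C_0$ depends only on $\gamma$ and $n$.
\end{lma}
\begin{proof}
We may assume $\norm{g}=1$. We first show that $p$ vanishes to high order where $\tilde\rho$ does. The function $d=(\tilde r-|t|)_+$ satisfies $\gamma d/4\le\tilde\rho^2\le2d$. Apply Lemma~\ref{lma:energy} with $\ell=\tilde r$ and $W=(d+\varepsilon)^{-b}$, for which $\int W\lambda^2g^2\le2^b$. Letting $\varepsilon\to0$, we find that $p$ and its first derivatives vanish almost everywhere on $\{d=0\}=\{\lambda=0\}$, and
\begin{equation} \label{eq:apriori}
\norm{\tilde\rho^{-b-1}p}+\norm{\tilde\rho^{-b}\nabla p}+\norm{\tilde\rho^{-b-1}Lp}\le C_b.
\end{equation}
Here $Lp=\sgn(t)p_t+\nabla\tilde r\cdot\nabla p$, and $C_b$ does not depend on $N$.

Next we show that for $N\ge2M$,
\begin{equation} \label{eq:second}
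\norm{e^{N\phi}p}\le CN^{-1/2},\qquad\norm{e^{N\phi}\nabla p}\le CN,
\end{equation}
with $C$ independent of $b$ and $N$. Note that $e^{N\phi}\lambda\le1$. Lemma~\ref{lma:energy} with $\ell=r_1$ and $W=e^{2N\phi_2}$ gives
\begin{equation} \label{eq:causal}
N^{1/2}\norm{e^{N\phi_2}p}+\norm{e^{N\phi_2}p_t}+\norm{e^{N\phi_2}\nabla p}\le C.
\end{equation}
Let $\chi$ be a smooth function of $r_1^2-t^2$ with values in $[0,1]$, which is zero where $\rho_1\le\gamma^2/4$ and one where $\rho_1\ge\gamma^2/2$. Put $v=e^{N\phi_1}\chi p=(\sqrt3\gamma)^N\rho_1^{-N}\chi p$. By \eqref{eq:p2}, the commutator $[\Box,\chi]p$ is controlled by \eqref{eq:causal}, so that
\[
\norm{e^{N\phi_1}\Box(\chi p)}\le C+M\norm{v}.
\]
Apply Lemma~\ref{lma:neg} to $\chi p$, with the exponent $N$ and with the origin moved to $\gamma e_1\in\Omega$. If $X_1$ denotes the translated operator $X$, we get $\norm{v}+\norm{X_1v}\le(C+M\norm{v})/N$, and therefore $\norm{v}+\norm{X_1v}\le C/N$. Now \eqref{eq:conj} gives $\norm{\Box v}\le CN$, and the ordinary energy estimate gives $\norm{\nabla v}\le CN$. On $\{\rho_1>\gamma^2/2\}$ we have $e^{N\phi_1}p=v$ and $e^{N\phi_1}\nabla p=\nabla v-Nv\nabla\phi_1$, and elsewhere $\phi=\phi_2$. With \eqref{eq:causal}, this proves \eqref{eq:second}.

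These two bounds make $p$ small on $B=Q\cap\{r\le\gamma/2\}$. Use \eqref{eq:apriori} where $\tilde\rho\le\varepsilon$, and \eqref{eq:second} and \eqref{eq:p3} in the rest of $B$. Choosing first $\varepsilon$ small and then $N$ large,
\begin{equation} \label{eq:vertex}
\norm{\tilde\rho^{-b}p}_{L^2(B)}+\norm{\tilde\rho^{1-b}\nabla p}_{L^2(B)}\le\varepsilon C_b+C\varepsilon^{-b}N(3/4)^{N/2}\le\frac1b.
\end{equation}
We also take $N$ so large that $\norm{e^{N\phi}p}\le1/b$.

Finally, let $\psi(x)\in[0,1]$ be smooth, zero for $r\le\gamma/4$, and one for $r\ge\gamma/2$. Where $\psi\ne0$ we have $\tilde\rho=\rho$ and
\[
tp_t+x\cdot\nabla p=|t|Lp+(r-|t|)\partial_rp.
\]
Since $r-|t|\le\rho$, \eqref{eq:apriori} shows that Lemma~\ref{lma:neg} applies to $\psi p$. Estimating $[\Box,\psi]p$ by \eqref{eq:vertex}, we obtain
\[
\frac\gamma4\norm{\rho^{-b-1}\psi p}\le\frac1{2b}\big(C'+M\norm{\rho^{-b-1}\psi p}\big)
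\]
with $C'=C'(\gamma,n)$. As $b\ge4M/\gamma$, it follows that $\norm{\rho^{-b-1}\psi p}\le4C'/(\gamma b)$. This and \eqref{eq:vertex} give the claim, because $\psi=1$ on $K$ and $\lambda^{-1}\le\tilde\rho^{-b}+e^{N\phi}$.
\end{proof}

We can now prove the central property of the weight. In the weighted output space, the solution spaces of all potentials are almost parallel.

\begin{thm} \label{thm:angle}
Assume \textup{(A1)}, and let $M\ge0$ and $\eta\in(0,1)$. There is an observable weight $k$, depending only on $\Omega$, $K$, $T$, $M$ and $\eta$, with the following property. If $V_1,V_2$ are potentials and $e\in L^2(k\,dx\,dt)$ is orthogonal to $\Ss(V_1)$, then
\begin{equation} \label{eq:angle}
|\ip{e,w}_k|\le\eta\norm{e}_k\norm{w}_k\quad\textrm{for all } w\in\Ss(V_2).
\end{equation}
In the normalized coordinates, $k$ is given by \eqref{eq:k} with first $b$ and then $N$ chosen large enough.
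\end{thm}
\begin{proof}
Let $w\in\Ss(V)$ for a potential $V$. Fix $\psi\in C_c^\infty(\Omega\cap\{x_1<-\gamma\})$ equal to one near $K$. Then
\[
\Box(\psi w)=-2\nabla\cdot(w\nabla\psi)+w\Delta\psi-V\psi w.
\]
By \eqref{eq:p1}, $k=\rho^{2b}$ on the support of $\nabla\psi$. Hence Lemma~\ref{lma:pos} gives $\norm{\rho^{b+1}\psi w}\le C\norm{w}_k+CMb^{-1}\norm{\rho^{b+1}\psi w}$. For $b\ge2CM$ we conclude that
\begin{equation} \label{eq:inner}
\norm{\rho^{b+1}w}_{L^2(Q_K)}\le C_1\norm{w}_k,
\end{equation}
where $C_1$ does not depend on $b$, $N$ or $M$.

On $Q'=Q\cap\{|t|\le\gamma/8\}$ the function $\lambda$ has a positive lower bound, and so does $\rho$ on $Q'\cap Q_K$. Thus $\norm{w}_{L^2(Q')}\le C\norm{w}_k$. Let $q$ solve $\Box q+Vq=0$ with an arbitrary initial state $\zeta\in\Xs_1$, and let $\chi(t)$ be smooth, one for $t\le-\gamma/8$, and zero for $t\ge\gamma/8$. Formula \eqref{eq:green} with $p=\chi q$ gives
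\[
|\ip{A\zeta,(w,w_t)(-T)}_{\Xs}|=\Big|\int_{Q'}(2\chi'q_t+\chi''q)w\Big|\le C\norm{\zeta}_{\Xs_1}\norm{w}_k.
\]
Since $A:\Xs_1\to\Xs$ is unitary, $k$ is observable.

Now let $e$ be as in the statement, and let $p\in\Ps$ solve $\Box p+V_1p=ke$. By \eqref{eq:green}, the orthogonality assumption means that $p\in\Ps_0$. So Lemma~\ref{lma:dual} applies with $g=\sqrt k\,e$. For $w\in\Ss(V_2)$, another use of \eqref{eq:green} gives $\ip{e,w}_k=\int_Q(V_1-V_2)pw$. Splitting the integral between $Q_K$ and $Q_\omega$, and using \eqref{eq:inner},
\begin{align*}
|\ip{e,w}_k|&\le2M\big(\norm{\rho^{-b-1}p}_{L^2(Q_K)}\norm{\rho^{b+1}w}_{L^2(Q_K)}+\norm{\lambda^{-1}p}\norm{w}_k\big)\\
&\le\frac{2MC_0(C_1+1)}b\norm{e}_k\norm{w}_k.
\end{align*}
This is \eqref{eq:angle} when $b$ is large enough.
\end{proof}

For the nonlinear equation, the theorem says that every chord of the set of possible outputs makes a small angle with every tangent space of that set. This is a global relative of the tangential cone condition of Hanke \emph{et al.} \cite{HNS}.

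\subsection{Critical points of the output error} \label{sec:crit}

From now on we fix an exponent $\beta\in(0,1]$ such that
\begin{equation} \label{eq:beta}
\norm{p}_{L^1(-T,T;L^{2/(1-\beta)}(\Omega))}\le C\norm{\Box p}_{L^2(Q)}\quad\textrm{for all } p\in\Ps.
\end{equation}
By the energy estimate and the Sobolev embedding, we can take $\beta=1$ if $n=1$, any $\beta<1$ if $n=2$, and $\beta=2/n$ if $n\ge3$. If $n=2$ and $\partial\Omega$ is smooth, we can take $\beta=1$. This follows from the Strichartz estimate of Ibrahim and Jrad \cite{IJ}, by which the $L^8(-T,T;C^{1/8}(\overline\Omega))$-norm of $p\in\Ps$ is bounded by a constant times the $L^1(-T,T;L^2(\Omega))$-norm of $\Box p$. The constants below do not depend on the data or on the initial states.

\begin{lma} \label{lma:taylor}
Let $k$ be any weight, let $u=u[\xi]$ and $V=f_u(u)$, and let $p\in\Ps$ solve $\Box p+Vp=k(u-y)$. Then $J_k$ is Fr\'echet differentiable on $\Xs$, with
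\[
\nabla J_k(\xi)=-A(p,p_t)(-T),\qquad\norm{\nabla J_k(\xi)}\le CE_k(\xi).
\]
For every $\zeta\in\Xs$, the function $w=u[\xi+\zeta]-u$ satisfies
\begin{equation} \label{eq:taylor}
\big|J_k(\xi+\zeta)-J_k(\xi)-\ip{\nabla J_k(\xi),\zeta}-\tfrac12\norm{w}_k^2\big|\le CE_k(\xi)\norm{\zeta}^{1+\beta}.
\end{equation}
\end{lma}
\begin{proof}
We have $w\in\Ss(\bar V)$ with $\bar V=\int_0^1f_u(u+\tau w)\,d\tau$, so $\sup_t\norm{w(t)}\le C\norm{\zeta}$. By \eqref{eq:green},
\[
\ip{u-y,w}_k=-\ip{A(p,p_t)(-T),\zeta}+\int_Q(V-\bar V)pw.
\]
Since $f_u$ is bounded and Lipschitz, $|V-\bar V|\le C|w|^\beta$. The energy norm of $p$ and $\norm{\Box p}$ are at most $CE_k(\xi)$. By H\"older's inequality and \eqref{eq:beta}, the last integral is at most $CE_k(\xi)\norm{\zeta}^{1+\beta}$ in absolute value. Expanding the square in $J_k(\xi+\zeta)$ gives all the claims.
\end{proof}

\begin{thm} \label{thm:crit}
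Assume \textup{(A1)} and \textup{(A2)}, and let $k$ be the weight of Theorem~\ref{thm:angle}. Let $y\in L^2(Q_\omega)$ be arbitrary and denote $\delta=\inf_{\Xs}E_k$. Then
\begin{equation} \label{eq:PL}
C\norm{\nabla J_k(\xi)}\ge\sqrt{E_k(\xi)^2-\delta^2}-\eta E_k(\xi)\quad\textrm{for all }\xi\in\Xs.
\end{equation}
In particular, every critical point $\xi$ satisfies
\[
J_k(\xi)\le\frac1{1-\eta^2}\inf_{\Xs}J_k.
\]
If $\nu=0$, then $\xi_*$ is the only critical point.
\end{thm}
\begin{proof}
Let $u=u[\xi]$, $V=f_u(u)$, and $e=u-y$. By \eqref{eq:obs}, $\Ss(V)$ is closed in $L^2(k\,dx\,dt)$. Let $v\in\Ss(V)$ be the orthogonal projection of $e$, and let $\zeta$ be its initial state. By \eqref{eq:green} and \eqref{eq:obs},
\[
\norm{v}_k^2=\ip{e,v}_k=\ip{\nabla J_k(\xi),\zeta}\le C\norm{\nabla J_k(\xi)}\norm{v}_k.
\]
For any $\xi'\in\Xs$, the difference $w=u[\xi']-u$ lies in the solution space of some potential. Applying \eqref{eq:angle} to $e-v$ gives $|\ip{e,w}_k|\le a\norm{w}_k$, where $a=C\norm{\nabla J_k(\xi)}+\eta E_k(\xi)$. Therefore
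\[
E_k(\xi')^2=\norm{e+w}_k^2\ge E_k(\xi)^2-2a\norm{w}_k+\norm{w}_k^2\ge E_k(\xi)^2-a^2.
\]
Taking the infimum over $\xi'$ proves \eqref{eq:PL} and the bound at critical points. If $\nu=0$, then $\delta=0$, and $E_k(\xi)=0$ implies $\xi=\xi_*$ by \eqref{eq:obs}.
\end{proof}

\subsection{Global convergence of the BFN method} \label{sec:global}

One round trip of the method is, up to a small error, a gradient step for $J_k$.

\begin{lma} \label{lma:sweep}
Let $k$ be any weight, let $\xi_{j+1}$ be given by \eqref{eq:fwd}--\eqref{eq:upd}, and denote $E=E_k(\xi_j)$. If $\kappa_j(1+E)\le1$, then
\begin{equation} \label{eq:descent}
J_k(\xi_{j+1})\le J_k(\xi_j)-2\kappa_j\norm{\nabla J_k(\xi_j)}^2+C\kappa_j\big(\kappa_j+(\kappa_jE)^\beta\big)E^2.
\end{equation}
\end{lma}
\begin{proof}
Write $\kappa=\kappa_j$ and $u^\pm=u_j^\pm$, and let $u$, $V$, $p$ be as in Lemma~\ref{lma:taylor} with $\xi=\xi_j$. The functions $u^\pm-u$ solve linear wave equations with zeroth order coefficients bounded by $M+1$ and with sources $\mp\kappa k(u-y)$. Applying the energy estimate first forward and then backward, we get $\sup_t\norm{(u^\pm-u)(t)}\le C\kappa E$.

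The difference $z=u^--u^+\in\Ps$ satisfies $\Box z+\bar Vz=\kappa k(u^++u^--2y)$, where $\bar V=\int_0^1f_u(u^++\tau z)\,d\tau$. Hence
\[
(\Box+\bar V)(z-2\kappa p)=\kappa k(u^++u^--2u)+2\kappa(V-\bar V)p.
\]
Here $|V-\bar V|\le C(|u^+-u|+|u^--u|)^\beta$. By H\"older's inequality and \eqref{eq:beta}, the right hand side has norm at most $C\kappa(\kappa+(\kappa E)^\beta)E$ in $L^1(-T,T;L^2(\Omega))$. Since $\xi_{j+1}-\xi_j=A(z,z_t)(-T)$, the energy estimate gives
\[
\norm{\xi_{j+1}-\xi_j+2\kappa\nabla J_k(\xi_j)}\le C\kappa\big(\kappa+(\kappa E)^\beta\big)E.
\]
In particular $\norm{\xi_{j+1}-\xi_j}\le C\kappa E$. Inserting $\zeta=\xi_{j+1}-\xi_j$ in \eqref{eq:taylor} proves the claim.
\end{proof}

\begin{thm} \label{thm:global}
Assume \textup{(A1)} and \textup{(A2)}, and let $k$ be the weight of Theorem~\ref{thm:angle} with $\eta\le1/2$. There are $\bar\kappa,c,C>0$ such that the following holds for all $\xi_*,\xi_1\in\Xs$ and $\nu\in L^2(Q_\omega)$. If
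\begin{equation} \label{eq:gain}
0<\kappa_j\le\frac{\bar\kappa}{1+E_k(\xi_1)}\quad\textrm{for all } j,
\end{equation}
then the estimates given by \eqref{eq:fwd}--\eqref{eq:upd} satisfy
\[
\norm{\xi_j-\xi_*}\le C\exp\Big(-c\sum_{i<j}\kappa_i\Big)\norm{\xi_1-\xi_*}+C\norm{\nu}.
\]
In particular, for exact data and a constant gain satisfying \eqref{eq:gain}, the estimates converge exponentially to $\xi_*$.
\end{thm}
\begin{proof}
Denote $E_j=E_k(\xi_j)$ and $\delta=\inf E_k$. We show by induction that
\begin{equation} \label{eq:ind}
E_j\le\max\Big\{3\delta,\ E_1\exp\Big(-c\sum_{i<j}\kappa_i\Big)\Big\}.
\end{equation}
If this holds for some $j$, then $E_j\le3E_1$ and so $\kappa_j(1+E_j)\le3\bar\kappa$. For small $\bar\kappa$, Lemma~\ref{lma:sweep} applies, and the factor $\kappa_j+(\kappa_jE_j)^\beta$ in \eqref{eq:descent} is as small as we wish. If $E_j\ge2\delta$, then \eqref{eq:PL} gives $C\norm{\nabla J_k(\xi_j)}\ge E_j/3$, and \eqref{eq:descent} gives $E_{j+1}\le e^{-c\kappa_j}E_j$. If $E_j<2\delta$, then \eqref{eq:descent} gives $E_{j+1}\le\sqrt2E_j\le3\delta$. This proves \eqref{eq:ind}.

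It remains to note that $\delta\le\norm{\nu}$, that $E_1\le C\norm{\xi_1-\xi_*}+\norm{\nu}$, and that $\norm{\xi_j-\xi_*}\le C(E_j+\norm{\nu})$ by \eqref{eq:obs}.
\end{proof}

\subsection{Convergence to the minimizer} \label{sec:min}

The weight \eqref{eq:k} treats the measurements very unequally, but it is only needed in the beginning. In the next theorem, $k_1$ can be any weight with a positive lower bound on $Q_\omega$, since such a weight dominates a multiple of $k$ and is therefore observable. The main case is $k_1=\one_{Q_\omega}$. One can also take $k_1=k$, in which case no switch takes place.

\begin{thm} \label{thm:min}
Make the assumptions of Theorem~\ref{thm:global}, and let $k_1$ be an observable weight. There is $\nu_0>0$ such that the following holds for all $\xi_*,\xi_1\in\Xs$ and $\norm{\nu}\le\nu_0$. Let the gains satisfy \eqref{eq:gain}, $\kappa_j\to0$, and $\sum_j\kappa_j=\infty$. Run \eqref{eq:fwd}--\eqref{eq:upd} with the weight $k$ for $j<j_0$ and with the weight $k_1$ for $j\ge j_0$. Then for every sufficiently large $j_0$:
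\begin{itemize}
\item[(a)] If $\beta=1$, in particular if $n=1$ or if $n=2$ and $\partial\Omega$ is smooth, then $J_{k_1}$ has a unique global minimizer in $\Xs$, and $\xi_j$ converges strongly to it.
\item[(b)] If $\beta<1$, then, with $J_*=\inf_{\Xs}J_{k_1}$,
\[
\limsup_{j\to\infty}J_{k_1}(\xi_j)\le J_*+CJ_*^{1/(1-\beta)}.
\]
For $n\ge3$ the exponent can be taken to be $n/(n-2)$.
\end{itemize}
\end{thm}
\begin{proof}
Write $J=J_{k_1}$. By \eqref{eq:taylor} and \eqref{eq:obs}, there is $c_1>0$ such that for all $\xi$ and $\zeta$,
\[
J(\xi+\zeta)\ge J(\xi)+\ip{\nabla J(\xi),\zeta}+2c_1\norm{\zeta}^2-CJ(\xi)^{1/2}\norm{\zeta}^{1+\beta}.
\]
Put $D(s)=0$ if $\beta=1$, and $D(s)=C_2s^{1/(1-\beta)}$ with a large constant $C_2$ if $\beta<1$. Using Young's inequality in the latter case, we find $\bar J\in(0,1]$ such that $0\le D'\le1/2$ on $[0,\bar J]$ and
\begin{equation} \label{eq:convex}
J(\xi+\zeta)\ge J(\xi)-D(J(\xi))+\ip{\nabla J(\xi),\zeta}+c_1\norm{\zeta}^2
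\end{equation}
for all $\zeta\in\Xs$, whenever $J(\xi)\le\bar J$. Taking the infimum over $\zeta$ on both sides gives $\norm{\nabla J(\xi)}^2\ge4c_1\big(J(\xi)-D(J(\xi))-J_*\big)$.

Choose $\nu_0$ so small that $J_*\le\nu_0^2/2\le\bar J/4$, and let $J_\infty=J_*+D(2J_*)$. Then $J_\infty\le2J_*\le\bar J/2$ and $J_\infty-D(J_\infty)\ge J_*$. Since $D'\le1/2$, it follows that
\[
\norm{\nabla J(\xi)}^2\ge2c_1\big(J(\xi)-J_\infty\big)\quad\textrm{whenever } J(\xi)\le\bar J.
\]
Thus, if $j\ge j_0$, $J(\xi_j)\le\bar J$, and $\kappa_j$ is small, Lemma~\ref{lma:sweep} gives
\begin{equation} \label{eq:rec}
J(\xi_{j+1})-J_\infty\le(1-4c_1\kappa_j)\big(J(\xi_j)-J_\infty\big)+C\kappa_j^{1+\beta}.
\end{equation}

By Theorem~\ref{thm:global}, $\norm{\xi_{j_0}-\xi_*}\le C\nu_0$ for all large $j_0$. After decreasing $\nu_0$, this implies $J(\xi_{j_0})\le\bar J$. For large $j_0$ we also have $4c_1\kappa_j\le1$ and $C\kappa_j^\beta\le2c_1\bar J$ for all $j\ge j_0$. Then \eqref{eq:rec} shows inductively that $J(\xi_j)\le\bar J$ for all $j\ge j_0$. For any $\varepsilon>0$, the numbers $a_j=J(\xi_j)-J_\infty-\varepsilon$ eventually satisfy $a_{j+1}\le(1-4c_1\kappa_j)a_j$. Since $\sum\kappa_j=\infty$, we conclude that $\limsup J(\xi_j)\le J_\infty$. This proves (b).

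If $\beta=1$, then $J_\infty=J_*$, so $(\xi_j)$ is a minimizing sequence. Let $(\xi_j')$ be any minimizing sequence. By \eqref{eq:obs}, it eventually lies within distance $C\nu_0$ of $\xi_*$. For small $\nu_0$, the midpoints $\xi=(\xi_i'+\xi_j')/2$ then satisfy $J(\xi)\le\bar J$. Adding \eqref{eq:convex} for $\zeta=\pm(\xi_i'-\xi_j')/2$ gives
\[
J(\xi_i')+J(\xi_j')\ge2J_*+\tfrac12c_1\norm{\xi_i'-\xi_j'}^2.
\]
Hence every minimizing sequence is a Cauchy sequence. As $J$ is continuous, (a) follows.
\end{proof}

We remark that in case (b) we do not prove that a minimizer exists or that the estimates converge when $\nu\ne0$. The restriction comes only from \eqref{eq:beta}. Theorems~\ref{thm:crit} and~\ref{thm:global} hold in every dimension.

\section{Examples} \label{sec:ex}

We first show that Theorem~\ref{thm:crit} fails without a weight. Let $\Omega=(0,1)$ and $T=1$. Take a nonzero $g\in C_c^\infty(\Omega)$ with $g\ge0$, and let $\psi\in H_0^1(\Omega)$ solve $-\psi''=g$, so that $\psi>0$ in $\Omega$. Choose $\chi\in C_c^\infty(0,\infty)$ with $\chi(1)=1$, and put
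\[
f(x,u)=-g(x)\chi\big(u/\psi(x)\big).
\]
Then (A2) holds, $f$ vanishes for small $|u|$, and $0$ and $\psi$ are stationary solutions. Let $y=\psi$ on $Q_\omega$, and let $J$ be the unweighted output error. Every free wave has mean zero over the time interval $(-1,1)$ and is therefore orthogonal to $y$. So $\xi=0$ is a critical point, although $J(0)>0=\inf J$. If $\xi$ is small in $\Xs_1$, then $u[\xi]$ is a free wave and
\[
J(\xi)=J(0)+\tfrac12\norm{u[\xi]}_{L^2(Q_\omega)}^2.
\]
Thus the false critical point is a strict local minimizer in the energy topology.

Next we show that the colocated feedback cannot be kept. Let $f(u)=-\mu u$, where $\mu$ is larger than the first Dirichlet eigenvalue of $-\Delta$ and is not itself an eigenvalue, and let $\xi_*=0$ and $y=0$. For the output $(u,v)\mapsto u|_\omega$ on $\Xs$, the colocated forward and backward observers are
\[
u_t=v\mp a_ju,\qquad v_t=\Delta u+\mu u,
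\]
where we allow any bounded gains $a_j(t,x)\ge0$. Each run starts where the previous one ended. The continuous quadratic form $\norm{u}^2+\ip{(-\Delta-\mu)^{-1}v,v}$ on $\Xs$ has time derivative $\mp2\int_\Omega a_ju^2$, so it does not increase during either run. It is negative when $u=0$ and $v$ is a nonzero multiple of the first eigenfunction. Hence there are initial guesses arbitrarily close to $\xi_*$ from which the colocated method does not converge to $\xi_*$ for any choice of such gains.

Our results also cover constant dissipation of any size. Consider
\[
u_{tt}+\epsilon u_t-\Delta u+f(u)=0,\qquad\epsilon\ge0.
\]
With $h(t)=e^{\epsilon(t+T)/2}$, the function $\tilde u=hu$ solves \eqref{eq:sys} with the nonlinearity $hf(\tilde u/h)-\epsilon^2\tilde u/4$, which again satisfies (A2), with $M+\epsilon^2/4$ in place of $M$. The initial states correspond under a linear isomorphism of $\Xs$. The unweighted output error of $u$ equals the output error of $\tilde u$ for the data $hy$ and the weight $k_1=e^{-\epsilon(t+T)}\one_{Q_\omega}$, so Theorem~\ref{thm:min} applies to it. An exponential discount of the gain was introduced for the linear damped equation in \cite{Aalto}, where it approximates an operator valued correction of the colocated feedback for small $\epsilon$. With the present feedback it involves no approximation.

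Finally, (A2) includes the sine-Gordon nonlinearity $\mu\sin u$ for every $\mu\in\R$. It excludes $f(u)=\pm u^3$. However, if a bound $|u[\xi_*]|\le R$ is known, such an $f$ can be modified for $|u|>R$ so that (A2) holds, without changing the true solution. Theorem~\ref{thm:global}, applied to the modified equation, then recovers $\xi_*$ up to a constant times the noise level, however large $R$ is.

\begin{thebibliography}{99}

\bibitem{Aalto} A.~Aalto, Output error minimizing back and forth nudging method for initial state recovery, \emph{Systems Control Lett.} 94 (2016), 111--117.

\bibitem{AS} S.~Alexakis and A.~Shao, Global uniqueness theorems for linear and nonlinear waves, \emph{J. Funct. Anal.} 269 (2015), 3458--3499.

\bibitem{AB05} D.~Auroux and J.~Blum, Back and forth nudging algorithm for data assimilation problems, \emph{C. R. Math. Acad. Sci. Paris} 340 (2005), 873--878.

\bibitem{BKK} A.~B.~Bakushinskii, M.~V.~Klibanov, and N.~A.~Koshev, Carleman weight functions for a globally convergent numerical method for ill-posed Cauchy problems for some quasilinear PDEs, arXiv:1608.02874 (2016).

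\bibitem{BBE} L.~Baudouin, M.~de~Buhan, and S.~Ervedoza, Global Carleman estimates for waves and applications, \emph{Comm. Partial Differential Equations} 38 (2013), 823--859.

\bibitem{DZZ} T.~Duyckaerts, X.~Zhang, and E.~Zuazua, On the optimality of the observability inequalities for parabolic and hyperbolic systems with potentials, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 25 (2008), 1--41.

\bibitem{FTV} A.~Farhat, E.~S.~Titi, and C.~Victor, A critical note on back-and-forth data assimilation nudging algorithm, arXiv:2604.20058 (2026).

\bibitem{Fridman} E.~Fridman, Observers and initial state recovering for a class of hyperbolic systems via Lyapunov method, \emph{Automatica} 49 (2013), 2250--2260.

\bibitem{FT} E.~Fridman and M.~Terushkin, New stability and exact observability conditions for semilinear wave equations, \emph{Automatica} 63 (2016), 1--10.

\bibitem{HNS} M.~Hanke, A.~Neubauer, and O.~Scherzer, A convergence analysis of the Landweber iteration for nonlinear ill-posed problems, \emph{Numer. Math.} 72 (1995), 21--37.

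\bibitem{IJ} S.~Ibrahim and R.~Jrad, Strichartz type estimates and the well-posedness of an energy critical 2D wave equation in a bounded domain, \emph{J. Differential Equations} 250 (2011), 3740--3771.

\bibitem{KSU} C.~E.~Kenig, J.~Sj\"ostrand, and G.~Uhlmann, The Calder\'on problem with partial data, \emph{Ann. of Math.} 165 (2007), 567--591.

\bibitem{LT} F.-X.~Le~Dimet and O.~Talagrand, Variational algorithms for analysis and assimilation of meteorological observations: theoretical aspects, \emph{Tellus A} 38 (1986), 97--110.

\bibitem{LM} V.~L\'opez-Pastor and F.~Marquardt, Self-learning machines based on Hamiltonian echo backpropagation, \emph{Phys. Rev. X} 13 (2023), 031020.

\bibitem{NK} L.~H.~Nguyen and M.~V.~Klibanov, Carleman estimates and the contraction principle for an inverse source problem for nonlinear hyperbolic equations, \emph{Inverse Problems} 38 (2022), 035009.

\bibitem{PVT} C.~Pires, R.~Vautard, and O.~Talagrand, On extending the limits of variational assimilation in nonlinear chaotic systems, \emph{Tellus A} 48 (1996), 96--121.

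\bibitem{RTW} K.~Ramdani, M.~Tucsnak, and G.~Weiss, Recovering the initial state of an infinite-dimensional system using observers, \emph{Automatica} 46 (2010), 1616--1625.

\end{thebibliography}

\end{document}
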